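# On the derandomization of the Block-Coordinate Incremental Gradient method for nonsmooth problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The block-coordinate incremental gradient method (BIG) visits samples and blocks of variables in an order fixed in advance. It was designed for deep networks, but its theory requires smooth losses, and on a hinge loss it can converge to a wrong point. We ask whether any fixed order works on nonsmooth, nonseparable problems, with exact steps and no source of randomness. The answer separates two classes of functions that convergence theory usually treats alike. For piecewise analytic losses, which include ReLU networks, one explicit order works for every problem and every starting point: bounded iterates approach the stationary set. For semialgebraic losses no order works: a single convex function defeats all of them. The positive result follows from a general averaging theorem for discontinuous recursions driven by normal sequences. We also treat constant stepsizes and obtain linear convergence on convex piecewise linear problems.

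**Keywords** Incremental gradient · Block-coordinate decomposition · Nonsmooth optimization · Normal sequences

## 1 Introduction

This paper concerns the finite-sum problem

$$\underset{w\in\mathbf R^n}{\text{minimize}}\quad f(w)=\sum_{h=1}^H f_h(w),\tag{1}$$

where the terms need be neither convex nor differentiable and the variables are split into $L\ge2$ blocks. We study the iteration

$$w^{k+1}=w^k-\alpha_k\,[g_{h_k}(w^k)]_{j_k}.\tag{2}$$

Here $g_h$ is a generalized gradient of $f_h$, such as the output of backpropagation, and $[\cdot]_j$ keeps only block $j$. The sequence $\sigma_k=(h_k,j_k)$ is called the *order*. It is chosen before the problem is seen.

BIG is the case in which each sample in turn is used for one cyclic sweep over the blocks. Palagi and Seccia (2020) used this scheme to train deep networks one layer at a time. Palagi and Seccia (2021) proved convergence when the terms have Lipschitz gradients, by reduction to the gradient methods with errors of Bertsekas and Tsitsiklis (2000) and Solodov (1998). Their guarantee is deterministic, but it does not cover ReLU activations, max-pooling or hinge losses.

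The available nonsmooth results fall into three groups.

- With a single block, fixed cyclic orders work. See Nedić and Bertsekas (2001) for convex terms and Pauwels (2021) for nonconvex ones.
- With several blocks, fixed orders work when the nonsmooth part separates over the blocks, or under related regularity conditions (Tseng 2001; Xu and Yin 2015). Zeng et al. (2019) treat networks by adding auxiliary variables, which changes the problem.
- Without separability, the block is drawn at random, independently of the current iterate (Dang and Lan 2015; Zhao et al. 2022). Then (2) is a stochastic subgradient method. Its bounded runs almost surely approach stationary points for all *tame* functions, meaning those definable in an o-minimal structure (Davis et al. 2020; Bolte and Pauwels 2020, 2021).

We determine whether the randomness in the third group can be removed.

**For piecewise analytic losses it can.** Every order that is normal, in a sense adapted from Borel's, gives convergence on every such problem and for every bounded run (Proposition 5). It is enough to replace the cyclic sweep of BIG by de Bruijn words of slowly growing order. We use no noise or smoothing, and no genericity of the data, the stepsize or the starting point.

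**For tame losses it cannot.** There is one convex function, built from Euclidean norms and a maximum, on which every order fails from some starting point. If the function may depend on the order and the stepsizes, failure occurs on an open set of starting points (Proposition 8).

The obstacle is that a starting point consists of real numbers, whose digits can store the entire future of a fixed order. The counterexample reads those digits and uses them to climb. The main work of the paper is to prove that piecewise analytic dynamics cannot do so (Proposition 3).

That result is an analogue, for systems with real-valued state, of the theorem that finite automata cannot predict a normal sequence (Agafonov 1968; Schnorr and Stimm 1972). Deterministic driving sequences have also been used in stochastic approximation under continuity assumptions (Shirodkar and Meyn 2011), and in Markov chain simulation under contraction or coupling assumptions (Chen et al. 2011). Iteration (2) satisfies neither kind of assumption.

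Section 2 collects background and shows that BIG itself can fail. Section 3 contains the convergence results, Section 4 the impossibility result, and Section 5 closing remarks. Two proofs are deferred to the appendices.

**Notation.** The norm is Euclidean. The vector $[v]_j\in\mathbf R^n$ agrees with $v$ on block $j$ and is zero elsewhere. A *run* is a sequence generated by (2), and $k$ counts single block updates. We write $\mathbf 1\{\cdot\}$ for an indicator and set $\operatorname{sgn}0=0$.

## 2 Background on nonsmooth gradient methods with errors

**Definition 1** Problem (1) is *piecewise analytic* if each $f_h$ is continuous and there are real analytic functions $p_1,\dots,p_q$ and $f_{h,c}$ on $\mathbf R^n$, with $c\in\mathcal C=\{-1,0,1\}^q$, such that

$$f_h(w)=f_{h,c(w)}(w),\qquad g_h(w)=\nabla f_{h,c(w)}(w),\qquad c(w)=(\operatorname{sgn}p_l(w))_{l\le q}.$$

This is essentially the model of automatic differentiation in Bolte and Pauwels (2020). It covers networks of any depth built from analytic operations, ReLUs and maxima. Take as the $p_l$ all quantities whose sign is tested, over all samples and activation patterns. Then $g_h$ is the derivative computed with the branches frozen.

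Let $U_c=\{w:c(w)=c\}$ be the *cell* of $c$, and put

$$D(w)=\sum_{h=1}^H\operatorname{conv}\{\nabla f_{h,c}(w):w\in\overline{U_c}\},\qquad S=\{w:0\in D(w)\}.$$

Points of $S$ are called *stationary*. This is the conservative-field notion used for stochastic and incremental methods by Bolte and Pauwels (2021) and Pauwels (2021). If the terms are convex and $g_h\in\partial f_h$, then $S$ is the set of minimizers.

The next two propositions are known in substance. We include proofs of the forms that we need.

**Proposition 1** (cf. Bolte and Pauwels 2020, 2021) *For a piecewise analytic problem, $f$ is locally Lipschitz. Along any Lipschitz curve $x$, for almost every $t$,*

$$\tfrac{d}{dt}f(x(t))=\langle v,\dot x(t)\rangle\quad\text{for all }v\in D(x(t)).\tag{3}$$

*Moreover, $f(S\cap K)$ is finite for every compact $K$.*

**Proof** A continuous selection of finitely many $C^1$ functions is locally Lipschitz (Scholtes 2012). By continuity, $f_h=f_{h,c}$ on $\overline{U_c}$. The derivative of $(f_h-f_{h,c})\circ x$ vanishes almost everywhere on its zero set, which gives (3).

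If $K$ is a box, then $S\cap K$ is compact and subanalytic. It therefore has finitely many components, each connected by piecewise $C^1$ paths (van den Dries and Miller 1996). By (3) with $v=0$, $f$ is constant on each component. □

The continuous counterpart of (2) is

$$\dot x\in-\frac1{HL}D(x).\tag{4}$$

By (3), its solutions satisfy $\frac d{dt}f(x)=-HL\|\dot x\|^2$. A solution along which $f$ does not decrease is therefore constant and stationary.

A *segment* is the part of a run indexed by a finite interval $I$, and its *duration* is $\sum_{k\in I}\alpha_k$. Its *interpolation* is the piecewise affine curve that starts at time zero and spends time $\alpha_k$ going from $w^k$ to $w^{k+1}$. We extend it by a constant afterwards.

Consider runs indexed by $s=1,2,\dots$, where run $s$ is defined for $k\ge k_s$ and its largest stepsize tends to zero with $s$. We say that the runs *track* (4) if the following holds. Take any subsequence of the runs and one segment from each, all lying in a fixed compact set, with durations tending to some $T\in(0,\infty)$. Then a subsequence of the interpolations converges uniformly on $[0,T]$ to a solution of (4).

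**Proposition 2** (cf. Benaïm et al. 2005; Josz and Lai 2024) *Suppose that the runs track (4). Fix a compact set $K$ and $\epsilon>0$. For all large $s$, run $s$ has the following properties.*

1. *If $w^k,\dots,w^{k'}\in K$, then $f(w^{k'})\le f(w^k)+\epsilon$.*
2. *If the run stays in $K$, its accumulation points lie within $\epsilon$ of $S$.*
3. *If $f$ is coercive and the run starts in $K$, it stays in $\{f\le\max_Kf+1\}$.*

**Proof** (1) Suppose not. Along a subsequence there are then fixed levels $a<b$ with $f(w^k)<a$ and $f(w^{k'})>b$. By Proposition 1 we may take $a\notin f(S\cap K)$. Start at the last index before $k'$ at which $f\le a$. Speeds in $K$ are bounded, so the duration from there to $k'$ is bounded away from zero. Tracking gives a solution with $f(x(0))=a$ and $f(x(t))\ge a$ on an interval $[0,T]$. Hence $x(0)\in S\cap K$, a contradiction.

(2) By part 1, $\limsup_kf(w^k)-\liminf_kf(w^k)\le\epsilon_s$, where $\epsilon_s\to0$. If the claim fails along a subsequence, choose in run $s$ an iterate at distance at least $\epsilon$ from $S$. Choose it so late that $f$ oscillates by at most $\epsilon_s+1/s$ afterwards. Segments starting there yield a solution with constant $f$ and a nonstationary initial point, which is impossible.

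(3) Put $a=\max_Kf$. For large $s$, one step from $\{f\le a+1\}$ stays in the compact set $\{f\le a+2\}$. Apply part 1 to that set with $\epsilon=1$ and use induction. □

### 2.1 Failure of BIG at a kink

For smooth terms, an epoch of BIG is a gradient step with an error of second order in the stepsize. At a kink the error is of first order and need not cancel. Consider two scalar blocks $x,y$ and

$$f_1=\max\{0,1-x-y\},\qquad f_2=\tfrac14(x^2+y^2),$$

with $g_1=0$ when $x+y\ge1$. The minimizer is $(\frac12,\frac12)$. Let the stepsizes be nonincreasing, nonsummable and at most one, with $\alpha_k\to0$ and $\alpha_{k+2}>\alpha_k/2$ for $k\ge2$.

Suppose that $x,y\ge0$ and $x+y>1-\alpha_k$ when an epoch begins at time $k$. After the first update $x+y\ge1$, so the second update does nothing. The two updates on $f_2$ leave

$$x+y\ge1-\alpha_{k+2}/2>1-\alpha_{k+4},$$

and the situation repeats. Thus $y$ is only ever shrunk, and $y\to0$. The sum $x+y$ increases only when it is below one, so $x+y\to1$. BIG converges to the nonoptimal point $(1,0)$.

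Both blocks are visited equally often here. The method fails because the cell containing the iterate is correlated with the block about to be updated.

## 3 The block-coordinate incremental gradient method with a normal order

We use constant stepsizes or the diminishing rule

$$\alpha_k=\bar\alpha\,(k+1)^{-\gamma},\qquad\bar\alpha>0,\quad0<\gamma\le1.\tag{5}$$

A sequence of segments with index sets $I_s$ is *fine* if the iterates lie in a fixed compact set, the durations tend to some $T\in(0,\infty)$, and one of the following holds:

- all segments use the same rule (5), and $\min I_s\to\infty$;
- the stepsize is constant on each segment and tends to zero with $s$.

Draw $k\in I_s$ with probability proportional to $\alpha_k$ and form the shifted sequence $(\sigma_{k+i})_{i\in\mathbf Z}$, filling entries outside $I_s$ arbitrarily. A subsequential weak limit of its distribution is a *limit law*. Limit laws are shift invariant, because the weights are monotone and their maximum tends to zero. They only record pattern frequencies, and the algorithm remains deterministic.

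**Definition 2** A limit law is *unbiased* if $h_0$ is uniform, and $j_0$ is uniform conditionally on $h_0,\sigma_{-1},\sigma_{-2},\dots$. An order is *normal* for rule (5) if all its limit laws are unbiased, over all intervals with $\min I_s\to\infty$ and durations tending to a finite positive limit.

Here are three families of normal orders.

*Normal numbers.* For $\gamma=1$, take any Borel normal sequence on the $HL$ pairs, such as the digits of Champernowne's number in base $HL$. Summation by parts shows that its only limit law is the uniform product measure.

*Typical sequences.* Almost every uniform i.i.d. sequence is normal for every $\gamma$. By Hoeffding's inequality and the Borel–Cantelli lemma, the frequency of each word in $[k,k+\log^2k]$ tends to its expected value.

*De Bruijn sweeps.* A de Bruijn word of order $m$ is a word of length $L^m$ on $\{1,\dots,L\}$ that, read cyclically, contains each word of length $m$ exactly once (de Bruijn 1946). Algorithm 1 uses such words as sweeps. When $m$ is fixed we call it BIG$_m$. The order of BIG$_1$ is that of BIG.

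**Algorithm 1** BIG with de Bruijn sweeps

```
Choose w^0 and set k = 0
while (stopping criterion not met) do
    Choose the order m of the current epoch
    for h = 1, ..., H do
        for j running through a de Bruijn word of order m do
            w^{k+1} = w^k - alpha_k [g_h(w^k)]_j
            k = k + 1
        end for
    end for
end while
```

Suppose that $m\to\infty$ while the duration of an epoch tends to zero. Then stepsizes are asymptotically constant within an epoch, and the ends of sweeps and of segments have vanishing weight. Under every limit law the sample is therefore constant and uniform, and the blocks are i.i.d. uniform and independent of it. This law is unbiased.

In particular, we obtain an explicit normal order by giving the epoch that starts at time $k$ the order

$$m=\max\{1,\lfloor\tfrac\gamma2\log_L(k+1)\rfloor\}.$$

The central result does not use the gradient structure, so we state it for general recursions.

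**Proposition 3** (Averaging without randomness) *Let $\Sigma$ be a finite alphabet, let $c(\cdot)$ be as in Definition 1, and let $X_{\sigma,c}$ be real analytic vector fields on $\mathbf R^n$. Consider a fine sequence of segments of*

$$w^{k+1}=w^k+\alpha_kX_{\sigma_k,c(w^k)}(w^k)$$

*whose symbol distributions converge to a limit law $\mathbb P$. Let $\xi:\Sigma\to[-1,1]$ satisfy $\mathbb E_{\mathbb P}[\xi(\sigma_0)\mid\sigma_{-1},\sigma_{-2},\dots]=0$. Then, for every $c\in\mathcal C$,*

$$\sum_{k\in I_s}\alpha_k\,\xi(\sigma_k)\,\mathbf 1\{c(w^k)=c\}\longrightarrow0.\tag{6}$$

The initial points of the segments are arbitrary and may depend on the whole order.

The proof is in Appendix A. A Taylor expansion of fixed order is not enough, because iterates can come closer to a kink than any power of the stepsize. This already happens for the absolute value with stepsizes $1/k$ (Bettin et al. 2020). We show instead that, outside a small fraction of the times, a bounded number of Taylor coefficients determines the cell. Too few possible behaviours then remain to predict the order.

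**Proposition 4** (Tracking) *Let the problem be piecewise analytic. Each of the following sequences of runs tracks (4), whatever the initial points:*

1. *runs that use a fixed rule (5) and a fixed normal order, with $k_s\to\infty$;*
2. *runs of BIG$_{m_s}$ with constant stepsizes $\alpha^{(s)}$, where $m_s\to\infty$ and $\alpha^{(s)}L^{m_s}\to0$.*

**Proof** In both cases, every limit law of a fine sequence of segments is unbiased. The interpolations of such segments are uniformly Lipschitz, so a subsequence converges uniformly to a curve $x$.

Let $\theta^s_{h,j,c}(t)$ be the indicator that the step in progress at time $t$ uses the pair $(h,j)$ and starts in $U_c$. Pass to weak-* limits $\theta_{h,j,c}\ge0$ in $L^\infty[0,T]$. Then

$$\dot x=-\sum_{h,j,c}\theta_{h,j,c}\,[\nabla f_{h,c}(x)]_j,$$

and $\theta_{h,j,c}(t)=0$ for almost every $t$ with $x(t)\notin\overline{U_c}$.

Put $\theta_{h,c}=\sum_j\theta_{h,j,c}$. Apply Proposition 3 on an arbitrary subinterval of $[0,T]$, along a subsequence that has a limit law, with

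$$\xi(h',j')=\mathbf 1\{h'=h\}\big(\mathbf 1\{j'=j\}-1/L\big).$$

This gives $\theta_{h,j,c}=\theta_{h,c}/L$ almost everywhere. Uniformity of $h_0$ gives $\sum_c\theta_{h,c}=1/H$ in the same way. Hence

$$\dot x=-\frac1{HL}\sum_h\sum_c(H\theta_{h,c})\nabla f_{h,c}(x)\in-\frac1{HL}D(x).\qquad□$$

### 3.1 Convergence with diminishing stepsize

**Proposition 5** (Convergence – Diminishing stepsize) *Fix a rule (5) and a normal order. The following statements hold for every piecewise analytic problem.*

1. *Along every bounded run, $f(w^k)$ converges and all accumulation points are stationary.*
2. *If $f$ is coercive, then for every $R$ there is $k_R$ such that any run with $\|w^k\|\le R$ for some $k\ge k_R$ is bounded.*

**Proof** The tails $(w^k)_{k\ge s}$ of a bounded run track (4) by Proposition 4. Parts 1 and 2 of Proposition 2, with arbitrary $\epsilon$, give the first claim.

If the second claim failed, there would be unbounded runs with $\|w^{k_s}\|\le R$ and $k_s\to\infty$. Their tails track (4), contradicting part 3 of Proposition 2. □

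Boundedness is automatic if $g_h(w)-\mu w$ is bounded for some $\mu>0$ and all $h$, as for support vector machines with weight decay. Each update then multiplies a block by $1-\mu\alpha_k$ and adds a vector of size $O(\alpha_k)$.

Proposition 5 also strengthens the randomized theory for these losses. There the exceptional null set of orders depends on the problem and the starting point. Here one null set serves all of them. The architecture, the data and the initialization may therefore be chosen after the whole random order has been revealed.

### 3.2 Convergence with constant stepsize

**Proposition 6** (Convergence – Constant stepsize) *Let the problem be piecewise analytic with $f$ coercive. For all $R,\epsilon>0$ there are $m_0$ and $\delta>0$ with the following property. If $m\ge m_0$ and $0<\alpha\le\delta L^{-m}$, then every run of BIG$_m$ with stepsize $\alpha$ and $\|w^0\|\le R$ is bounded, and all its accumulation points lie within $\epsilon$ of $S$.*

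**Proof** Otherwise there are violating runs with $m_s\to\infty$ and $\alpha^{(s)}L^{m_s}\to0$. They track (4) by Proposition 4. For large $s$, part 3 of Proposition 2 keeps them in a common compact set, and part 2 gives a contradiction. □

For convex piecewise linear problems, one finite value of $m$ gives accuracy proportional to the stepsize, as in the smooth theory.

**Proposition 7** (Piecewise linear problems) *Suppose that the $p_l$ and $f_{h,c}$ are affine, the $f_h$ are convex, $g_h\in\partial f_h$, and $S\ne\emptyset$. For every sufficiently large $m$ there are $\kappa,C>0$ such that one epoch of BIG$_m$, with any stepsize $\alpha>0$, maps any $w$ to a point $w^+$ satisfying*

$$\operatorname{dist}(w^+,S)\le\max\{\operatorname{dist}(w,S)-\kappa\alpha,\ C\alpha\}.\tag{7}$$

The proof is in Appendix B. Now start with $2C\alpha\ge\operatorname{dist}(w^0,S)$ and halve the stepsize every $\lceil C/\kappa\rceil$ epochs. By (7), the same inequality holds at the start of every stage. The iterates therefore converge linearly to a minimizer. This is a deterministic block-coordinate counterpart of the rate of Goffin (1977) for full subgradients.

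## 4 No fixed order works on tame problems

Tame functions are also smooth on finitely many pieces, so one might expect Proposition 5 to extend to them. Their pieces, however, need not extend smoothly to the boundary, as the Euclidean norm shows at the origin. This difference is enough to make the result false.

**Proposition 8** (Impossibility) *There is a convex, Lipschitz, coercive, semialgebraic function $F$ on $\mathbf R^{3L}$, with unique minimizer $0$, for which the following holds. Take $f_1=\dots=f_H=F$, any choice of subgradients, any order, and any positive stepsizes with $\limsup\alpha_k<1$ and $\alpha_{k+1}/\alpha_k\to1$.*

1. *For every large $k_0$ there is a starting point whose run satisfies $\|w^{k_0}\|\le2$ and $\|w^k\|\ge1/2$ for all $k\ge k_0$. The function $F$ is analytic near each of these iterates. If rule (5) and a normal order are used, then $F(w^k)\to\infty$.*
2. *Suppose that the order visits every block. There is a convex, coercive, semialgebraic function, depending on the order and the stepsizes, for which all runs from a nonempty open set eventually stay at distance at least $1/2$ from the minimizers.*

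The construction divides the iterates by the stepsize and makes two of the rescaled coordinates follow a stable cycle. Rescaled cycles were used by Li (2026) and Li and Hu (2026) to produce attraction to nonminimizing critical points. Here the cycle supplies a unit of length for a third coordinate, whose chaotic dynamics store the order.

**Proof** Let the blocks be $w_1,\dots,w_L\in\mathbf R^3$. For a small absolute constant $\epsilon>0$, write

$$(a,b,x)=\sum_jw_j,\qquad u=(a,b),\qquad y=x/\epsilon,$$

and define

$$\psi(y,b)=|y|+2\sqrt{(y-3b)^2+10^{-4}b^2}+2\sqrt{(y+3b)^2+10^{-4}b^2},$$

$$F(w)=\|u\|+\max\{-b+4\epsilon^2|y|,\ -a+\epsilon^2\psi(y,b)\}+\epsilon^2\|w\|.$$

This function is convex, Lipschitz and semialgebraic. It satisfies $F(0)=0$ and $F(w)\ge\epsilon^2\|w\|$.

Choose $k_0\ge1$ so that $\alpha_k\le1$ and $|\alpha_k/\alpha_{k+1}-1|\le\epsilon$ for $k\ge k_0$. A hat denotes division by the current stepsize. All constants in $O(\cdot)$ below are absolute.

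*Step 1: a stable cycle.* Let $e,e'$ be the two coordinate vectors of $\mathbf R^2$, in either order. Suppose that $\hat u$ is near $e$ and $|\hat y|\le4$. The first branch of the maximum is strictly active if $e=(1,0)$, and the second if $e=(0,1)$. Whichever block is updated,

$$\hat u^+=e'+(\|\hat u\|-1)\frac{\hat u}{\|\hat u\|}+O(\epsilon).$$

Put $d=\|\hat u-e\|$ and $\rho=\big|\|\hat u\|-1\big|\le d$. Since $e\perp e'$, there is an absolute constant $C$ with

$$d^+\le\rho+C\epsilon,\qquad\rho^+\le C\rho d+C\epsilon.$$

For small $\epsilon$, the bounds $\rho\le2C\epsilon$ and $d\le3C\epsilon$ are preserved. So if $\hat u=(1,0)$ at time $k_0$, then $\hat u$ alternates between $(1,0)$ and $(0,1)$, up to $O(\epsilon)$, for as long as $|\hat y|\le4$.

*Step 2: every sign sequence occurs.* Suppose that $\hat u$ is near $(1,0)$ as above, and $\hat y=\pm1+z$ with $|z|\le1/4$. The next step gives $\hat y^+=\mp3+z+O(\epsilon)$. Let $\phi(t)=t/\sqrt{1+t^2}$. Differentiating $\psi$ shows that the step after it gives

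$$\big|\hat y^{++}-z+2\phi(100z)\big|\le10^{-5}+O(\epsilon).$$

Thus $\hat y^{++}\ge3/2$ when $z=-1/4$, and $\hat y^{++}\le-3/2$ when $z=1/4$. Both steps start at points near which $F$ is analytic.

Let $Y_\eta=[\eta-\frac14,\eta+\frac14]$, and prescribe any signs $\eta_0,\eta_1,\ldots\in\{-1,1\}$. At time $k_0$ take

$$w_1=(0,0,1),\qquad w_2=(\alpha_{k_0},\,0,\,\epsilon\alpha_{k_0}\theta-1),\qquad\theta\in J_0=Y_{\eta_0},$$

with the other blocks zero. Then $\hat u=(1,0)$, $\hat y=\theta$ and $\|w\|\le2$.

Suppose that the state at time $k_0+2i$ is continuous in $\theta$ on a closed interval $J_i$, and that $\hat y$ maps $J_i$ onto $Y_{\eta_i}$. Two steps later the state is still continuous in $\theta$, and the range of $\hat y$ contains $[-3/2,3/2]$. Some closed subinterval $J_{i+1}$ is therefore mapped onto $Y_{\eta_{i+1}}$. A point of $\bigcap_iJ_i$ gives a run with $\hat y^{k_0+2i}\in Y_{\eta_i}$ for every $i$.

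*Step 3: choosing the signs.* Let $x_1^k$ be the third coordinate of block 1, and put

$$\chi_k=\mathbf 1\{j_k=1\},\qquad\tau_k=\chi_{k-1}-\chi_k,\qquad Z_k=x_1^k-\chi_{k-1}x^k.$$

Since $x_1^{k+1}-x_1^k=\chi_k(x^{k+1}-x^k)$, we have $Z_{k+1}-Z_k=\tau_kx^k$. For $k=k_0+2i$ this gives

$$Z_{k+2}-Z_k=\epsilon\alpha_k\eta_i(\tau_kA_k-\tau_{k+1}B_k),\qquad A_k\in[\tfrac34,\tfrac54],\quad B_k\in[\tfrac52,\tfrac72].$$

The sign of the bracket depends only on $(\tau_k,\tau_{k+1})$, hence only on the order. Its modulus is at least $3/4$ unless both entries vanish. Choose each $\eta_i$ to make the increment nonnegative.

Then $Z_{k_0+2i}$ is nondecreasing. As $|x^k|\le4\epsilon$, we obtain $x_1^k\ge1-12\epsilon\ge1/2$ for all $k\ge k_0$. Under rule (5) and a normal order, every limit law gives positive probability to $\tau_0\ne0$. Hence $\sum_k\alpha_k|\tau_k|=\infty$ and $x_1^k\to\infty$.

*Step 4: going back to time zero.* Every update map is surjective. Given a target $v$, minimize $\frac12\|w-v\|^2-\alpha F(w)$ over the points that agree with $v$ outside block $j$. A minimizer $w$ exists because $F$ is Lipschitz. For every $g\in\partial F(w)$, convexity shows that $w$ also minimizes $\frac12\|\cdot-v\|^2-\alpha\langle g,\cdot\rangle$ on the same affine space. Thus $w-\alpha[g]_j=v$. Taking $k_0$ successive preimages proves part 1.

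*Step 5: an open set.* Let $t_j$ be the time of the first update of block $j$, and let $t_*=t_{j_*}$ be the largest of these times. Let $\bar w=w^{t_*+1}$ in the run just constructed. Add a scalar coordinate $z$ to block $j_*$, and set

$$Q(w,z)=\sum_jQ_j(w_j-\bar w_j)+\frac{z^2}{2\alpha_{t_*}}-\epsilon^2\|\bar w\|-1.$$

Here $Q_j$ is the Huber function that equals $\|\cdot\|^2/(2\alpha_{t_j})$ near zero and has Lipschitz constant $\epsilon^2/L$. Then $Q(w,0)<F(w)$ for every $w$. The function $\max\{F,Q\}$ is convex, coercive and semialgebraic, and all its minimizers have $w=0$.

Start with each $w_j$ close to $\bar w_j$ and with $|z|$ large. The branch $Q$ is active through time $t_*$. The first update of block $j$ sets $w_j=\bar w_j$, and later updates up to time $t_*$ leave it there. Update $t_*$ also sets $z=0$. From then on the run coincides with that of part 1. □

## 5 Conclusion

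A fixed order of samples and blocks suffices for all piecewise analytic losses, including those of ReLU networks, provided that the cyclic sweep is replaced by a normal one. No fixed order suffices for all convex semialgebraic losses. Tameness is thus enough for the randomized method but not for the deterministic one.

The results have three limitations. Stationarity refers to the field $D$, which may be larger than the Clarke subdifferential. Outside the piecewise linear case, the proof gives no rate and no bound on $m_0$. Finally, de Bruijn sweeps grow exponentially with $m$, and we make no claim about their practical efficiency.

## A Proof of Proposition 3

A *letter* is a pair $a=(\sigma,c)$ in $\mathcal A=\Sigma\times\mathcal C$. Along a run, $a_k=(\sigma_k,c(w^k))$.

For words $u,v$ on $\mathcal A$, let $\binom uv$ count the occurrences of $v$ as a subsequence of $u$, not necessarily contiguous. The count is one when $v$ is empty. Put

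$$N_r(u)=\Big(\tbinom uv\Big)_{|v|\le r}\in\mathbf R^d,\qquad d=\sum_{i=0}^r|\mathcal A|^i.$$

A *rule of order $r$* is a map $u\mapsto(\operatorname{sgn}\lambda_l(N_r(u)))_{l\le q}\in\mathcal C$, where the $\lambda_l$ are linear functionals.

**Lemma 1** *For $M\ge2$, the rules of order $r$ have at most $M^C$ distinct restrictions to words of length less than $M$. The constant $C$ depends only on $r$, $q$ and $|\Sigma|$.*

**Proof** On these words $N_r$ takes at most $V=(M^r+1)^d$ values. An arrangement of $V$ hyperplanes in $\mathbf R^d$ has at most $(2V+1)^d$ faces. So there are at most $(2V+1)^{dq}$ restrictions. □

We now make the stepsize part of the state. Let $z=(w,\alpha,t)$, where $t_k=1/(k+1)$ under rule (5) and $t_k=0$ for a constant stepsize. Then $z^{k+1}=\Phi_{a_k}(z^k)$, with

$$\Phi_a(w,\alpha,t)=\Big(w+\alpha X_a(w),\ \alpha(1+t)^{-\gamma},\ \frac t{1+t}\Big).$$

Every $\Phi_a$ fixes every point $\bar z=(\bar w,0,0)$ and has an invertible Jacobian there.

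Fix such a point, an analytic function $p$ and a sequence of letters $(a_i)_{i\in\mathbf Z}$. Define analytic germs at $\bar z$ by $P_0=p$ and

$$P_i=p\circ\Phi_{a_{i-1}}\circ\dots\circ\Phi_{a_0}\quad(i>0),\qquad P_i=p\circ\Phi_{a_i}^{-1}\circ\dots\circ\Phi_{a_{-1}}^{-1}\quad(i<0).$$

Let $z_s\to\bar z$. Assume that, for all $i$ and $i'$, the sign of $P_i(z_s)$ is eventually equal to some $\eta_i$, and

$$|P_i(z_s)|/|P_{i'}(z_s)|\longrightarrow\rho_{ii'}\in[0,\infty].$$

We use the conventions $0/0=1$ and $x/0=\infty$ for $x>0$. Write $i\preceq i'$ when $\rho_{ii'}<\infty$. This is a total preorder on $\mathbf Z$, and we call its equivalence classes *scales*.

**Lemma 2**

1. *Every nonempty subset of $\mathbf Z$ has a $\preceq$-greatest element.*
2. *Given finitely many scales, there is $r$ with the following property. For every $M$, some linear functional $\lambda$ satisfies $\operatorname{sgn}\lambda(N_r(a_0\dots a_{i-1}))=\eta_i$ for all $i\in[0,M)$ belonging to those scales.*

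Part 1 adapts the classical argument that the values of a valuation on a Noetherian ring are well ordered. Identity (8) below is the Magnus expansion (Lothaire 1983, Ch. 6).

**Proof** The ring $\mathcal R$ of real analytic germs at $\bar z$ is Noetherian and local. Let $\mathfrak m$ be its maximal ideal.

(1) For a nonempty $E\subseteq\mathbf Z$, the ideal generated by $\{P_i:i\in E\}$ is generated by finitely many of these germs. Germs are bounded near $\bar z$. A greatest index among the finitely many generators is therefore greatest in $E$.

(2) Define $\Delta_a\varphi=\varphi\circ\Phi_a-\varphi$, and let $\mathfrak j\subseteq\mathfrak m$ be the ideal generated by $\alpha$ and $t$. Since $\Phi_a$ is the identity on $\{\alpha=t=0\}$, we have $\Delta_a\mathcal R\subseteq\mathfrak j$. Also $\Delta_a\alpha,\Delta_at\in\mathfrak j^2$. The product rule

$$\Delta_a(\varphi\varphi')=(\Delta_a\varphi)(\varphi'\circ\Phi_a)+\varphi\,\Delta_a\varphi'$$

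then gives $\Delta_a\mathfrak j^r\subseteq\mathfrak j^{r+1}$ for every $r$. For a word $v=v_1\dots v_b$, write $\Delta_v=\Delta_{v_1}\cdots\Delta_{v_b}$. For $i\ge0$,

$$P_i=(1+\Delta_{a_0})\cdots(1+\Delta_{a_{i-1}})p\equiv\sum_{|v|\le r}\binom{a_0\dots a_{i-1}}v\Delta_vp\pmod{\mathfrak m^{r+1}}.\tag{8}$$

Fix a scale with a representative $i_0$ such that $\eta_{i_0}\ne0$. Let $\mathfrak i$ be the ideal generated by $\{P_i:i\preceq i_0\}$. For a finite sum $\varphi=\sum\varphi_iP_i\in\mathfrak i$, the limit

$$\Lambda(\varphi)=\lim_s\frac{\varphi(z_s)}{|P_{i_0}(z_s)|}=\sum_i\varphi_i(\bar z)\,\eta_i\,\rho_{ii_0}$$

exists. It defines a linear functional on $\mathfrak i$ that vanishes on $\mathfrak m\mathfrak i$.

The Artin–Rees lemma (Atiyah and Macdonald 1969, Ch. 10) gives an $r$ with $\mathfrak i\cap\mathfrak m^{r+1}\subseteq\mathfrak m\mathfrak i$. Hence $\Lambda$ extends to a linear functional on $\mathcal R$ that vanishes on $\mathfrak m^{r+1}$. By (8), for $i\ge0$ the number $\Lambda(P_i)$ is a fixed linear function of $N_r(a_0\dots a_{i-1})$. It has sign $\eta_i$ on the chosen scale and is zero on all lower scales.

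List the given scales with nonzero signs in decreasing order. Let $\lambda^{(1)},\lambda^{(2)},\dots$ be their functionals, padded with zeros to a common order $r$. Given $M$, the functional $\lambda=\sum_b\varepsilon^b\lambda^{(b)}$ has the required signs for small $\varepsilon>0$. The indices with $\eta_i=0$, if any, form the lowest scale, and all the functionals vanish there. □

**Proof of Proposition 3**

*Step 1: a joint limit law.* To each $k\in I_s$ attach the letters $(a_{k+i})_{i\in\mathbf Z}$ and all the ratios $|p_l(w^{k+i})|/|p_l(w^{k+i'})|$, filling undefined entries arbitrarily. This is a point of the compact metrizable space

$$\Omega=\mathcal A^{\mathbf Z}\times[0,\infty]^{\{1,\dots,q\}\times\mathbf Z\times\mathbf Z}.$$

Draw $k$ with probability proportional to $\alpha_k$. From any subsequence, extract a further one along which the laws converge to a measure $\mathbb Q$. This measure is shift invariant, and its symbol marginal is $\mathbb P$.

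Write $a_i=(\sigma_i,c_i)$ and $\zeta_i=\xi(\sigma_i)\mathbf 1\{c_i=c\}$. The sum in (6) tends to $T\,\mathbb E_{\mathbb Q}\zeta_0$, so it suffices to prove that $\mathbb E_{\mathbb Q}\zeta_0=0$.

Discarding the first and last $\lfloor(\max_{I_s}\alpha_k)^{-1/2}\rfloor$ indices does not change $\mathbb Q$. Every point of its support is therefore a limit of points attached to indices $k_s$ whose distance from the ends of $I_s$ tends to infinity. By compactness we may also assume that $z_s=z^{k_s}$ tends to some $\bar z=(\bar w,0,0)$.

For each fixed $i$ we have $z^{k_s+i}\to\bar z$, and the letters between $k_s$ and $k_s+i$ eventually agree with their limits. Taking $p=p_l$, we get $p_l(w^{k_s+i})=P_i(z_s)$ for large $s$. So Lemma 2 applies at every point of the support and for every $l$. The scales are measurable functions of the ratios and commute with the shift.

*Step 2: almost surely, every scale has positive density.* Fix $l$. By the density of a set $E\subseteq\mathbf Z$ we mean $\liminf_M|E\cap[0,M)|/M$. Let $Z$ be the union of the scales of density zero. If $Z$ is nonempty, it has a greatest scale $Z^*$ by part 1 of Lemma 2. Otherwise put $Z^*=\emptyset$.

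The process $\mathbf 1\{i\in Z^*\}$ is stationary. By Birkhoff's theorem its averages converge almost surely, and by construction their limit is zero. Thus $\mathbb Q(i\in Z^*)=0$ for every $i$. Hence $Z^*$ is almost surely empty, and so is $Z$.

*Step 3: a rule of bounded order explains most cells.* Fix $\delta\in(0,1)$. Choose $0<\epsilon\le\delta$ with $\epsilon\log(3^qe/\epsilon)\le\delta^2/4$. Call $i$ *heavy* if, for every $l$, its scale has density at least $\beta$. By Step 2 we can choose $\beta>0$ with $\mathbb Q(0\text{ is not heavy})\le\epsilon^2$.

For each $l$, at most $1/\beta$ scales have density at least $\beta$. Let $E_r$ be the event that, for every $M$, some rule of order $r$ maps $a_0\dots a_{i-1}$ to $c_i$ for all heavy $i\in[0,M)$. These events are measurable and increase with $r$. By part 2 of Lemma 2, they cover the support. Fix $r$ with $\mathbb Q(E_r)\ge1-\epsilon$. This $r$ does not depend on $M$.

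By Markov's inequality, for every $M$ the following holds with probability at least $1-2\epsilon$:

$$\text{some rule of order }r\text{ gives }c_i\text{ for all but at most }\epsilon M\text{ indices }i\in[0,M).\tag{9}$$

*Step 4: a union bound.* A *predictor* consists of a rule of order $r$, a set of at most $\epsilon M$ exceptional indices, and a prescribed cell at each exceptional index. It generates cells $\hat c_i$ recursively. At an exceptional index it uses the prescribed cell. At any other index it applies the rule to $(\sigma_0,\hat c_0)\dots(\sigma_{i-1},\hat c_{i-1})$.

By Lemma 1, the number of distinct predictors is at most

$$M^C(3^qe/\epsilon)^{\epsilon M}\le M^Ce^{\delta^2M/4}.$$

For a fixed predictor, $\hat c_i$ is a function of $\sigma_0,\dots,\sigma_{i-1}$. The variables $\xi(\sigma_i)\mathbf 1\{\hat c_i=c\}$ are therefore martingale differences bounded by one. Azuma's inequality gives

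$$\mathbb Q\Big(\Big|\sum_{i=0}^{M-1}\xi(\sigma_i)\mathbf 1\{\hat c_i=c\}\Big|>\delta M\Big)\le2e^{-\delta^2M/2}.$$

On the event (9), some predictor has $\hat c_i=c_i$ for all $i<M$. By stationarity and the union bound,

$$|\mathbb E_{\mathbb Q}\zeta_0|\le\mathbb E_{\mathbb Q}\Big|\frac1M\sum_{i=0}^{M-1}\zeta_i\Big|\le\delta+2\epsilon+2M^Ce^{-\delta^2M/4}.$$

Let $M\to\infty$ and then $\delta\to0$. □

## B Proof of Proposition 7

Put $P=L^m$ and fix $\delta>0$. We first show that, for large $m$, every sweep satisfies

$$\Big|\sum_{k\in\text{sweep}}\big(\mathbf 1\{j_k=j\}-1/L\big)\mathbf 1\{c(w^k)=c\}\Big|\le\delta P\tag{10}$$

for all $j$ and $c$, whatever the initial point and the constant stepsize.

The increment of the iterate depends only on the current letter. Starting from any time $k$, the value $p_l(w^{k+i})$ is therefore an affine function of the letter counts. So the cells follow a rule of order one, without exceptions.

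Fix the sample of the sweep. Call a word in $\{1,\dots,L\}^m$ *bad* if, for some rule of order one and some $j,c$, the corresponding sum over its $m$ positions exceeds $\delta m/2$ in modulus. By Lemma 1 and Azuma's inequality, the fraction of bad words is at most $2L3^qm^Ce^{-\delta^2m/8}$, which tends to zero.

The $P-m+1$ windows of length $m$ in a de Bruijn word are distinct. Summing over them and dividing by $m$ bounds the left side of (10) by $\delta P/2+o(P)+2m$. This proves (10).

Let $G>0$ bound all $\|\nabla f_{h,c}\|$. By (10), one epoch gives

$$w^+=w-\frac\alpha L\sum_kg_{h_k}(w^k)-\alpha e,\qquad\|e\|\le HL3^qG\delta P.$$

The error bound of Hoffman (1952) provides $\mu>0$ with $f(w)-\min f\ge\mu\operatorname{dist}(w,S)$ for all $w$. Choose $\delta$ so that $HL3^qG\delta\le\mu/(2L)$.

Let $w^*$ be the projection of $w$ onto $S$, and put $d=\|w-w^*\|$. During the epoch $\|w^k-w\|\le\alpha GHP$, so convexity gives

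$$\langle g_{h_k}(w^k),w-w^*\rangle\ge f_{h_k}(w)-f_{h_k}(w^*)-2\alpha G^2HP.$$

Each sample occurs $P$ times. With $\kappa=P\mu/(4L)$, we obtain

$$\|w^+-w^*\|^2\le d^2-4\kappa\alpha d+C'\alpha^2,$$

where $C'$ does not depend on $w$ or $\alpha$. Put $C''=\max\{\kappa,C'/(2\kappa)\}$. If $d\ge C''\alpha$, then $\|w^+-w^*\|\le d-\kappa\alpha$. Otherwise $\|w^+-w^*\|\le(C''+GHP)\alpha$. This is (7). □
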